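# A polynomial-time derivative-free algorithm for Brouwer fixed points of holomorphic maps on norm balls, with applications in matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the cost of solving a holomorphic system $h(x)=0$ on a convex set in $\mathbb C^n$ from values of $h$ alone. Monotonicity is replaced by an inward boundary condition, which includes Brouwer's fixed point problem. There are three main results: (i) for every holomorphic self-map of the unit ball of any complex norm, given in suitably normalized coordinates, a point with residual at most $\epsilon$ can be found in time polynomial in $n$ and $\log(1/\epsilon)$, and on other convex sets the cost is also polynomial in the aspect ratio; (ii) on the Euclidean ball, for large $n$ and $\exp(-n^{1/3})\le\epsilon\le1/n$, the optimal number of evaluations for deterministic algorithms is $\Theta(n\log(1/\epsilon)/\log n)$; (iii) the matrix Dyson equation can be solved in time polynomial in its size and in the logarithms of the inverse accuracy and inverse distance to the real axis. A randomized variant solves equations with few zeros when the initial residual is small compared with the residual near the boundary.

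**Keywords:** constrained nonlinear systems of equations; holomorphic maps; derivative-free method; evaluation complexity; matrix Dyson equation

**Mathematics Subject Classification:** 65H20, 65Y20, 32H50, 47H10

## 1. Introduction

### 1.1. Background overview

Derivative-free projection methods [2, 3] solve the problem

$$h(x)=0,\qquad x\in H, \tag{1.1}$$

where $H$ is closed and convex and $h$ is continuous and monotone. Ma and Wang [1] proved the global convergence of a hybrid conjugate gradient method of this kind without Lipschitz continuity. They proposed the extension to complex variables as future work.

For maps that are only continuous, one can identify $\mathbb C^n$ with $\mathbb R^{2n}$. For holomorphic maps this gives little, because a holomorphic map that is monotone on all of $\mathbb C^n$ is affine. Indeed, each $\langle h'(x)v,v\rangle$ is then an entire function with nonnegative real part, hence constant. We therefore ask what should replace monotonicity for holomorphic equations, and how many evaluations are then needed. We show that the boundary condition of Brouwer's theorem is enough.

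Earlier work falls into two groups. The first concerns real maps. Brouwer fixed points of Lipschitz maps require a number of evaluations exponential in $n$ and in $\log(1/\epsilon)$ [4]. Polynomial bounds use additional geometry. Convex minimization takes $\Theta(n\log(1/\epsilon))$ evaluations [5], Euclidean nonexpansive maps take $O(n\log(1/\epsilon))$ [6], and max-norm contractions take polynomially many [7].

The second group concerns holomorphic maps. Earle and Hamilton [8] showed that fixed point iteration converges when the image stays at distance $\gamma$ from the boundary. The resulting iteration bound is polynomial in $1/\gamma$. The holomorphic curve $x=tF(x)$ and the resolvents of inward fields are classical tools [9, 10]. The analysis of Newton continuation in [11] depends polynomially on a condition number. Power series continuation is used in power flow [12], polynomial path tracking [13] and approximate counting [14]. To our knowledge, no bound polynomial in $n$ and $\log(1/\epsilon)$ was known for general holomorphic self-maps of a ball, and the optimal number of evaluations had not been determined.

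### 1.2. Formulation of the problem and main results

Let $\|\cdot\|$ be a complex norm on $\mathbb C^n$ with $\|x\|_\infty\le\|x\|\le\|x\|_1$. By Auerbach's lemma, every norm has this property in suitable coordinates. Let $H$ be compact and convex with interior $\Omega$. We assume the following.

**(S1)** For a known $r\in(0,1]$ we have $\{\|x\|<r\}\subset\Omega\subset\{\|x\|<1\}$. The map $h:\Omega\to\mathbb C^n$ is holomorphic and $\|h\|\le2$.

**(S2)** If $\bar x\in\partial\Omega$, $\nu$ is a complex linear functional, and $\operatorname{Re}\nu$ attains its maximum over $H$ at $\bar x$, then $\liminf_{x\to\bar x}\operatorname{Re}\nu(h(x))\ge0$.

An *$\epsilon$-solution* is a point $x\in\Omega$ with $\|h(x)\|\le\epsilon$. Throughout, $0<\epsilon\le1/2$.

Condition (S2) holds for $h(x)=x-F(x)$ whenever $F(\Omega)\subset H$. It also holds for a bounded monotone map on the Euclidean unit ball with a zero $x_*$ of norm at most $1/3$. In that case take for $H$ the ball of radius $2/3$ about $x_*$. Our algorithm does not need to know $H$.

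Theorem 1 finds an $\epsilon$-solution in time polynomial in $n$, $1/r$ and $\log(1/\epsilon)$. The idea is that a bounded holomorphic solution curve can be extrapolated over a long step from high-order local data. The condition number then enters only through its logarithm.

Theorem 2 shows that the number of evaluations is optimal up to a constant factor for deterministic algorithms on the Euclidean ball, when $n$ is large and $\exp(-n^{1/3})\le\epsilon\le1/n$. Its proof hides successive linear systems at smaller and smaller scales near the sphere. Each system uses Nemirovsky's resisting oracle [15], and the model field is a variant of the Berkson–Porta form [16]. Section 5 contains the applications.

## 2. Description of the proposed algorithm

In this section and in Section 3.1, $\Omega$ can be any open subset of the unit ball, and $h$ is holomorphic on $\Omega$ with $\|h\|\le2$.

First, we embed the equation in a family. Let $g$ be holomorphic on $\Omega$ with $\|g\|\le4$ and $g(x_0)=0$. We will take $g(x)=x$ or $g=h-h(x_0)$. Fix $\theta>0$ and a real $\omega$ with $|\omega|+\theta\le\pi/2$. On the strip $S=\{|\operatorname{Im}\tau|<\theta\}$ put

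$$t(\tau)=\frac1{1+e^{\tau+i\omega}},\qquad G(x,\tau)=(1-t(\tau))h(x)+t(\tau)g(x).$$

Then $|t|\le1$, $|1-t|\le\min\{1,e^{\operatorname{Re}\tau}\}$, $t'=-t(1-t)$ and $\|G\|\le6$.

Second, given $\kappa\ge1/\epsilon$ and an integer $q\ge2$, we set

$$\ell=\log\frac8\epsilon,\quad \sigma=(2000\,nq\kappa^3)^{-2},\quad K=\Big\lceil2q\log\frac1\sigma\Big\rceil,\quad \Delta=\frac{2\theta}\pi\log(2q-1),$$

$$J=\Big\lceil\frac{\ell+2\log(1/\sigma)}\Delta\Big\rceil,\qquad\tau_k=\ell-(J-k)\Delta,\qquad \phi_k(z)=\tau_k+\frac{2\theta}\pi\log\frac{1+z}{1-z}.$$

The map $\phi_k$ sends the unit disc onto $S$. It sends $0$ to $\tau_k$ and $z_*=1-1/q$ to $\tau_{k+1}$.

Finally, each step solves the equation on a very small circle and extrapolates. Taylor coefficients are recovered by a discrete Fourier transform, as in [17]. Let $z_j=\sigma e^{2\pi ij/K}$.

**Algorithm HC (holomorphic continuation)**

Input: $x_0$, $g$, $\theta$, $\omega$, $\kappa$, $q$, $\epsilon$. For $k=0,\dots,J-1$:

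1. Form the matrix $A_k$ with columns $[G(x_k+\sigma e_m,\tau_k)-G(x_k,\tau_k)]/\sigma$, $1\le m\le n$.
2. For $0\le j<K$, start from $y=x_k$ and repeat $y\leftarrow y-A_k^{-1}G(y,\phi_k(z_j))$ a total of $2K$ times. Call the result $y_j$.
3. Set $\hat c_m=K^{-1}\sum_jz_j^{-m}y_j$ for $0\le m<K$, and $x_{k+1}=\sum_{m<K}\hat c_mz_*^m$.

Output: $x_J$.

The algorithm uses $J(n+1+2K^2)$ evaluations of $G$.

## 3. Analysis of algorithmic properties

### 3.1. Properties of the continuation step

The first lemma shows that the step length depends on the width of the strip and not on the conditioning.

**Lemma 1.** *Suppose that $\xi:S\to\Omega$ is holomorphic, $G(\xi(\tau),\tau)=0$, and $\xi(\tau)\to x_0$ as $\tau\to-\infty$ along the real axis. Suppose also that, for real $\tau\le\ell$,*

$$\operatorname{dist}(\xi(\tau),\partial\Omega)\ge1/\kappa,\qquad\|G_x(\xi(\tau),\tau)^{-1}\|\le\kappa. \tag{3.1}$$

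*Then Algorithm HC evaluates $G$ only in $\Omega$ and returns an $\epsilon$-solution. It suffices to compute with $O(K\log(1/\sigma))$ bits.*

*Proof.* Write $\xi_k=\xi(\tau_k)$. We prove by induction that $\|x_k-\xi_k\|\le\sigma$. For real $\tau\le\ell$ we have $\|\xi'\|\le\kappa\|G_\tau\|\le6\kappa e^\tau$. Since $e^{\tau_0}\le\sigma^2$, the claim holds for $k=0$.

Assume it for $k$, and write $f(z)=\xi(\phi_k(z))=\sum_mc_mz^m$. As $\|f\|\le1$ on the disc, we have $\|c_m\|\le1$. In particular, $\|f(z_j)-\xi_k\|\le2\sigma$.

Within distance $1/(2\kappa)$ of $\xi_k$, Cauchy's estimates give $\|G_{xx}\|\le96\kappa^2$ and $\|G_{x\tau}\|\le12\kappa$. Also $|\phi_k(z_j)-\tau_k|\le3\sigma$. Hence, for $\|x-\xi_k\|\le5\sigma$,

$$\|G_x(x,\phi_k(z_j))-G_x(\xi_k,\tau_k)\|\le520\kappa^2\sigma,\qquad\|A_k-G_x(\xi_k,\tau_k)\|\le192n\kappa^2\sigma.$$

It follows that $\|A_k^{-1}\|\le2\kappa$ and

$$\|I-A_k^{-1}G_x(x,\phi_k(z_j))\|\le1424n\kappa^3\sigma\le\sqrt\sigma.$$

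The ball of radius $3\sigma$ about $f(z_j)$ contains $x_k$. On this ball, the iteration in Step 2 is a $\sqrt\sigma$-contraction with fixed point $f(z_j)$. Thus

$$\|y_j-f(z_j)\|\le4\sigma^{K+1}. \tag{3.2}$$

This remains true if the values of $G$ and the computed vectors have errors of size $\sigma^{K+3}$. Such errors change $A_k$ by $O(n\sigma^{K+2})$ and each iteration by $O(\kappa\sigma^{K+3})$.

Next, $K^{-1}\sum_jz_j^{-m}f(z_j)=\sum_{p\ge0}c_{m+pK}\sigma^{pK}$. Together with (3.2), this gives

$$\|\hat c_m-c_m\|\le2\sigma^K+4\sigma^{K+1-m}\le6\sigma^2\qquad(m<K).$$

Therefore

$$\|x_{k+1}-\xi_{k+1}\|\le6q\sigma^2+q(1-1/q)^K\le7q\sigma^2\le\sigma/2,$$

which completes the induction with room for rounding. The multipliers in Step 3 are at most $\sigma^{-K}$ in modulus, so the stated precision suffices.

Finally, $\|h(\xi_J)\|=e^{-\ell}\|g(\xi_J)\|\le\epsilon/2$ and $\|h(x_J)-h(\xi_J)\|\le4\kappa\sigma\le\epsilon/2$. □

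### 3.2. Properties of convergence

We use a standard fact [18, Chapter 9]. If a holomorphic map from an open subset of $\mathbb C^n$ to $\mathbb C^n$ has a compact zero set, then this set is finite. Each zero contributes a positive integer to the Brouwer degree, and this integer is one exactly when the Jacobian is invertible there.

**Lemma 2.** *Assume* (S1) *and* (S2). *Then the hypotheses of Lemma 1 hold with*

$$x_0=0,\quad g(x)=x,\quad\omega=0,\quad\theta=r/2,\quad\kappa=\big(32/(r\epsilon)\big)^{5/r}. \tag{3.3}$$

*Proof.* Let $H^\circ$ be the set of functionals $\nu$ with $\operatorname{Re}\nu\le1$ on $H$. Each has norm at most $1/r$. Fix $\lambda\ne0$ with $|\arg\lambda|<\theta$ and $y$ with $\|y\|<r|\lambda|/4$.

For $\bar x\in\partial\Omega$, choose $\nu\in H^\circ$ with $\operatorname{Re}\nu(\bar x)=1$. Then

$$\operatorname{Re}\nu(\lambda\bar x-y)\ge|\lambda|(\cos\theta-\theta/r-1/4)\ge|\lambda|/8.$$

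By (S2), the zeros of $sh(x)+\lambda x-y$, $0\le s\le1$, cannot accumulate at $\partial\Omega$. The degree is one at $s=0$, and hence at $s=1$.

So $h(x)+\lambda x=y$ has exactly one solution $X(\lambda,y)\in\Omega$, and the Jacobian is invertible there. By the implicit function theorem, $X$ is holomorphic. Cauchy's estimate in $y$ yields

$$\|(h'(X(\lambda,0))+\lambda I)^{-1}\|=\|X_y(\lambda,0)\|\le\frac4{r|\lambda|}.$$

Put $\xi(\tau)=X(e^{-\tau},0)$. Then $G(\xi(\tau),\tau)=0$. For real $\tau\le\ell$ we have $\|\xi(\tau)\|\le2e^\tau$ and $\|G_x^{-1}\|\le4/(rt(\tau))\le36/(r\epsilon)\le\kappa$.

It remains to bound the distance to the boundary. For $\nu\in H^\circ$, the function $u=1-\operatorname{Re}\nu(\xi)$ is positive and harmonic on $S$. It is at least $1/2$ for real $\tau\le\log(r/4)$. Harnack's inequality gives $|(\log u)'|\le2/\theta$ on the real axis. Hence $u\ge u_0:=\frac12(r\epsilon/32)^{4/r}$ for real $\tau\le\ell$.

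Since $\nu$ is arbitrary, $\xi(\tau)\in(1-u_0)H$. Its distance to $\partial\Omega$ is therefore at least $ru_0\ge1/\kappa$. □

**Theorem 1.** *Assume* (S1) *and* (S2), *and put $L=r^{-1}\log(nq/(r\epsilon))$. With the parameters* (3.3), *Algorithm HC returns an $\epsilon$-solution after*

$$O\Big(\frac{(n+q^2L^2)\,L}{r\log q}\Big) \tag{3.4}$$

*evaluations of $h$, all in $\Omega$. It needs these values to $O(qL^2)$ bits. The number of other bit operations is polynomial in $n$, $q$ and $L$.*

*Proof.* We have $\log(1/\sigma)=O(L)$, $K=O(qL)$ and $J=O(L/(r\log q))$. Apply Lemmas 1 and 2. The remaining work consists of evaluating elementary functions, inverting the matrices $A_k$ and forming sums, all at the stated precision. □

For a norm ball, $r=1$. The choice $q=2$ then gives $O(n\log(n/\epsilon)+\log^3(n/\epsilon))$ evaluations. If $\exp(-n^{1/3})\le\epsilon\le1/n$, the choice $q=\lceil2n^{1/6}\rceil$ gives $O(n\log(1/\epsilon)/\log n)$.

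## 4. Lower bound for the number of evaluations

### 4.1. General setups

In this section the norm is Euclidean, $\mathbb B$ is the open unit ball, and $n$ is sufficiently large. All implied constants are absolute, and the symbols of Sections 2 and 3 are reused with new meanings. An algorithm evaluates exactly at adaptively chosen points of $\mathbb B$ and may perform any other computation. We count its output as one more query.

For a unit vector $\zeta$ put

$$w_\zeta(x)=1-\langle x,\zeta\rangle,\qquad h_\zeta(x)=w_\zeta(x)^{1/2}(x-\zeta).$$

On $\overline{\mathbb B}$ we have $\|x-\zeta\|^2\le2\operatorname{Re}w_\zeta$. On the sphere,

$$\langle h_\zeta(x),x\rangle=w_\zeta^{1/2}\,\overline{w_\zeta},\qquad\operatorname{Re}\langle h_\zeta(x),x\rangle\ge2^{-1/2}|w_\zeta|^{3/2}. \tag{4.1}$$

Let $h$ be continuous on $\overline{\mathbb B}$ and holomorphic in $\mathbb B$, and let $X\subset\mathbb B$ be finite. For $1/2\le\beta\le2^{-1/2}$ and $0<R\le1$, call $(h,\zeta,X)$ *$(\beta,R)$-admissible* if:

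- **(A1)** $\operatorname{Re}\langle h(x),x\rangle\ge\beta|w_\zeta(x)|^{3/2}$ on the sphere;
- **(A2)** $|\langle h(x)-h_\zeta(x),x\rangle|\le|w_\zeta(x)|^2/R$ on the sphere;
- **(A3)** $|w_\zeta(a)|\ge R^2$ for all $a\in X$.

The set $X$ will consist of the past queries. The next lemma shows that their residuals are not small.

**Lemma 3.** *If* (A1) *and* (A2) *hold, then $\|h(x)\|\ge|w_\zeta(x)|^2/3$ for $x\in\mathbb B$.*

*Proof.* Parametrize the complex line through $x$ and $\zeta$ by $\xi(\lambda)=\xi_0+\lambda v$, where $\xi_0\perp v$ and $\xi(1)=\zeta$. Then $x=\xi(\lambda_0)$ with $|\lambda_0|<1$, and $w_\zeta(\xi(\lambda))=\|v\|^2(1-\lambda)$. Put

$$\varphi(\lambda)=\lambda\langle h(\xi(\lambda)),\xi_0\rangle+\langle h(\xi(\lambda)),v\rangle.$$

This function is holomorphic in the disc and continuous on its closure, and $|\varphi(\lambda_0)|\le\|h(x)\|$. On the circle it equals $\lambda\langle h(\xi),\xi\rangle$. By (A2), its modulus there is at most a multiple of $|1-\lambda|^{3/2}$. Cauchy's formula gives

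$$\frac1{2\pi}\int_{|\lambda|=1}\frac{\langle h(\xi),\xi\rangle\,|d\lambda|}{|\lambda-\lambda_0|^2|1-\lambda|^2}
=-\frac1{2\pi i}\oint\frac{\varphi(\lambda)\,d\lambda}{(\lambda-\lambda_0)(1-\bar\lambda_0\lambda)(1-\lambda)^2}
=\frac{-\varphi(\lambda_0)}{(1-|\lambda_0|^2)(1-\lambda_0)^2}.$$

For the last step, replace $(1-\lambda)^2$ by $(c-\lambda)^2$ and let $c\downarrow1$, using dominated convergence.

By (A1), the real part of the left side is at least $2^{-3/2}\|v\|^3/(1-|\lambda_0|^2)$. Hence $\|h(x)\|\ge2^{-3/2}\|v\|^3|1-\lambda_0|^2\ge|w_\zeta(x)|^2/3$. □

To change $h$ without changing earlier answers, we use the Blaschke product

$$B_{\zeta,X}(x)=\prod_{a\in X}\frac{1-w_\zeta(x)/w_\zeta(a)}{1+w_\zeta(x)/\overline{w_\zeta(a)}}.$$

It vanishes on $X$. Each factor has modulus at most one on $\overline{\mathbb B}$ and differs from one by at most $2|w_\zeta(x)|/|w_\zeta(a)|$. Thus

$$|B_{\zeta,X}|\le1,\qquad|1-B_{\zeta,X}(x)|\le2|w_\zeta(x)|\sum_{a\in X}|w_\zeta(a)|^{-1}. \tag{4.2}$$

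### 4.2. Construction of the hard instances

Let $T=\lfloor n/2\rfloor$. The following lemma answers $T-1$ queries while reducing the scale only by a fixed power of $n$.

**Lemma 4.** *Let $(h,\zeta,X)$ be $(\beta,R)$-admissible with $|X|\le n^2-n$ and $\beta\ge0.6$. An adversary can answer $T-1$ adaptive queries and then produce a $(\beta-O(n^{-2}),Rn^{-24})$-admissible triple $(h^+,\zeta^+,X^+)$ with these properties:*

(i) *$X^+$ is the union of $X$ and the new queries;*

(ii) *$h^+$ agrees with $h$ on $X$ and with the new answers;*

(iii) *$\sup\|h^+\|\le4\sup\|h\|+O(1)$.*

*Proof.* Set $\rho=Rn^{-11}$, $s=\rho n^{-3}$, $\Lambda=\rho n^6$ and $\gamma=1-1/n$.

*First, we describe the answers.* On receiving the query $x_k$, choose a unit vector $u_k$ orthogonal to $\zeta,x_1,\dots,x_k,u_1,\dots,u_{k-1}$. At the end choose a unit vector $u_T$ orthogonal to $\zeta$, to all $x_k$ and to all previous $u_k$. This is possible because $2T-1<n$. Define

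$$Nx=\sum_{k<T}\langle x,u_k\rangle u_{k+1},\qquad p=\rho_1\sum_{k\le T}\gamma^{k-1}u_k,\qquad\zeta^+=c(\zeta+p),$$

where $\rho_1>0$ is chosen so that $\|p\|=\rho$, and $c=(1+\rho^2)^{-1/2}$. Then $(I-\gamma N)p=\rho_1u_1$.

Write $w=w_\zeta$, $w_+=w_{\zeta^+}$, $B=B_{\zeta,X}$ and $Qx=x-\langle x,\zeta\rangle(\zeta+p)$. The answers are the values of

$$\tilde h(x)=h(x)+B(x)\Big[w_+^{1/2}(x-\zeta/c)-h_\zeta(x)+\Lambda Q^*(I-\gamma N)Qx\Big].$$

We check that $\tilde h(x_k)$ depends only on $u_1,\dots,u_k$. This is true of $w_+(x_k)$ and of

$$v=(I-\gamma N)Qx_k=x_k-\gamma Nx_k-\langle x_k,\zeta\rangle(\zeta+\rho_1u_1),$$

because $x_k\perp u_k,\dots,u_T$. Moreover $v\perp u_{k+1},\dots,u_T$, so it is also true of $Q^*v=v-\langle v,\zeta+p\rangle\zeta$. Each answer can therefore be given when it is requested.

*Next, we define $h^+$.* Put $t_0=|w|^{1/2}$, $t=|w_+|^{1/2}$ and $y=Qx$. We have $\|\zeta^+-\zeta\|\le\rho$ and $w-w_+=\langle x-\zeta^+,\zeta^+-\zeta\rangle+1-c$. This identity and its counterpart with $\zeta,\zeta^+$ interchanged give

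$$|w-w_+|\le\sqrt2\,t\rho+\rho^2/2,\qquad|t-t_0|\le\rho. \tag{4.3}$$

Since $Q\zeta^+=0$ and $\|Q\|\le1+\rho$, we also have $\|y\|\le2t$.

At an old query, $t\ge R-\rho$. A new query is orthogonal to $u_T$, so there $\sqrt2\,t\ge\langle\zeta^+,u_T\rangle\ge c\rho/(e\sqrt n)$. Thus $t\ge\rho/n$ on $X^+$, which proves (A3).

Let $B_+=B_{\zeta^+,X^+}$ and $\psi=w_+/(w_++s^2B_+)$. By (4.2), $s^2|1-B_+|\le2n^{-2}|w_+|$. Since $\operatorname{Re}w_+\ge0$, the denominator of $\psi$ does not vanish on $\overline{\mathbb B}$, and

$$|\psi|\le2\min\{1,t^2/s^2\},\qquad|1-\psi|\le2s^2/t^2,\qquad\operatorname{Re}\psi\ge(1-2n^{-2})|\psi|^2. \tag{4.4}$$

Define

$$h^+=h_{\zeta^+}+\psi^2(\tilde h-h_{\zeta^+})+\Lambda\psi(1-\psi)Q^*Qx.$$

We have $\psi=1$ on $X^+$ and $B=0$ on $X$, so (ii) holds. Property (iii) follows from $|\psi|\le2$ and $\Lambda\le1$.

*Finally, we verify (A1) and (A2).* Let $\|x\|=1$. From $\zeta^+-\zeta/c=cQ^*p$ we obtain

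$$\langle h^+-h_{\zeta^+},x\rangle=\psi^2\big[e+cBw_+^{1/2}\langle p,y\rangle\big]+\Lambda E, \tag{4.5}$$

where

$$e=\langle h-h_\zeta,x\rangle+(1-B)\langle h_\zeta-h_{\zeta^+},x\rangle,$$

$$E=\psi\|y\|^2+\psi^2\big[(B-1)\|y\|^2-\gamma B\langle Ny,y\rangle\big].$$

The real derivative of $w\mapsto w^{1/2}\bar w$ has norm at most $\frac32|w|^{1/2}$. Hence (4.1) and (4.3) give

$$|\langle h_\zeta-h_{\zeta^+},x\rangle|\le3\rho(t+\rho)^2. \tag{4.6}$$

Also $|1-B|\le2n^2t_0^2/R^2$ by (4.2). Together with (A2) for $h$, these bounds yield $|e|=O((t^4+\rho^4)/R)$.

By (4.4), the modulus of (4.5) is therefore

$$O\Big(\frac{t^4}R+\frac{t^4\rho^4}{s^4R}+\frac{\Lambda t^4}{s^2}\Big)=O\Big(\frac{n^{23}t^4}R\Big).$$

This proves (A2) with $Rn^{-24}$ in place of $R$. For (A1) we distinguish two regions.

Suppose that $t\le Rn^{-3}$. Then $|1-B|\le8n^{-4}$, and (4.4) gives $\operatorname{Re}E\ge|\psi|^2\|y\|^2/(2n)$. Moreover,

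$$\frac{\Lambda\|y\|^2}{2n}-t\rho\|y\|\ge-\frac{nt^2\rho^2}{2\Lambda}.$$

We use $|\psi|^2\le4(t/s)^j$ for $j=0,3,1$. The real part of (4.5) is at least

$$-O\Big(\frac{t^4}R+\frac{t^3\rho^4}{s^3R}+\frac{nt^3\rho^2}{s\Lambda}\Big)=-O(n^{-2})\,t^3.$$

Now (A1) follows from (4.1).

Suppose that $t\ge Rn^{-3}$. Then $s\le\rho\le\Lambda\le n^{-2}t$. By (4.6), $|\langle\tilde h-h,x\rangle|=O(\Lambda t^2)$. Also

$$h^+-\tilde h=(\psi^2-1)(\tilde h-h_{\zeta^+})+\Lambda\psi(1-\psi)Q^*Qx.$$

So (4.4) gives $|\langle h^+-\tilde h,x\rangle|=O(s^2/t^2)\cdot O(t^4/R+\Lambda t^2)=O(\Lambda t^2)$. By (A1) for $h$,

$$\operatorname{Re}\langle h^+,x\rangle\ge\beta(t-\rho)^3-O(n^{-2})t^3\ge(\beta-O(n^{-2}))t^3.\qquad\square$$

**Theorem 2.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $e^{-n}\le\epsilon\le1/n$. Every deterministic algorithm that finds $x\in\mathbb B$ with $\|x-F(x)\|\le\epsilon$ for all holomorphic $F:\mathbb B\to\mathbb B$ uses at least*

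$$c_0\,\frac{n\log(1/\epsilon)}{\log n}$$

*evaluations for some $F$. If also $\epsilon\ge\exp(-n^{1/3})$, Algorithm HC attains this bound up to a constant factor.*

*Proof.* First let $\epsilon\le n^{-196}$, and put $J=\lfloor\log(1/\epsilon)/(196\log n)\rfloor$. Then $1\le J\le n$.

Start from $(h_\zeta,\zeta,\emptyset)$, which is $(2^{-1/2},1)$-admissible, and apply Lemma 4 a total of $J$ times. The total loss in $\beta$ is $O(1/n)$. We obtain a map $h$ that is consistent with $J(T-1)$ answers and satisfies $\sup\|h\|+1\le n^J$. By Lemma 3 and (A3), $\|h\|\ge n^{-96J}/3$ at every query.

Put $m=n^{-97J}$, $\mu=n^{-99J}$ and

$$F(x)=x-\mu(h(x)+mx).$$

The numbers $m$ and $\mu$ are fixed in advance, so the adversary can answer with values of $F$. On the sphere, (A1) gives $\|F\|^2\le1-2\mu m+\mu^2n^{2J}<1$. By the maximum principle, $F(\mathbb B)\subset\mathbb B$.

At every query, $\|x-F(x)\|>\mu m=n^{-196J}\ge\epsilon$. Hence at least $J(T-1)$ evaluations are needed.

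Next let $n^{-196}<\epsilon\le1/n$. It suffices to force $T-1$ evaluations. Choose $u_k$ and $N$ as in Lemma 4, and take

$$F(x)=\gamma Nx+T^{-1/2}u_1,\qquad\gamma=(1-1/T)^{1/2}.$$

This map sends $\mathbb B$ into $\mathbb B$, and $F(x_k)$ depends only on $u_1,\dots,u_k$. For $x\perp u_T$,

$$\Big\langle x-F(x),\sum_k\gamma^{T-k}u_k\Big\rangle=-\gamma^{T-1}T^{-1/2}.$$

So the residual at each of the $T-1$ queries is at least $e^{-1/2}/T>1/n$.

The last assertion follows from (3.4) with $q=\lceil2n^{1/6}\rceil$. □

## 5. Applications

### 5.1. Strict self-maps and the matrix Dyson equation

In the setting of Earle and Hamilton, a small residual gives a small error.

**Corollary 1.** *Let $\Omega$ satisfy* (S1), *and let $F:\Omega\to\Omega$ be holomorphic with $\operatorname{dist}(F(\Omega),\partial\Omega)\ge\gamma$ for a known $\gamma\in(0,1]$. Its unique fixed point can be approximated within distance $\epsilon$ in time polynomial in $n$, $1/r$ and $\log(1/(\gamma\epsilon))$, given values of $F$ to polynomially many bits.*

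*Proof.* Let $\|y\|<\gamma$. The zeros of $x-s(F(x)+y)$, $0\le s\le1$, lie in a compact subset of $\Omega$. As in Lemma 2, the equation $x-F(x)=y$ has a unique solution $X(y)$, which is holomorphic in $y$. Schwarz's lemma gives $\|X(y)-X(0)\|\le2\|y\|/\gamma$. Apply Theorem 1 with accuracy $\gamma\epsilon/2$. □

The matrix Dyson equation of random matrix theory is

$$M=\Phi(M):=-(zI-A+\mathcal S[M])^{-1},\qquad\operatorname{Im}M\succ0. \tag{5.1}$$

Here $A$ is a Hermitian $N\times N$ matrix, $\mathcal S$ is a positivity-preserving linear map, and $\eta=\operatorname{Im}z>0$. Its solvability by fixed point iteration was derived from the Earle–Hamilton theorem in [19]. The iteration bound obtained in this way is polynomial in $1/\eta$.

**Corollary 2.** *Let the data in* (5.1) *be rational, with $|z|,\|A\|,\|\mathcal S\|\le1$ in operator norms. The solution can be approximated within $\epsilon$ in time polynomial in the input length, $\log(1/\eta)$ and $\log(1/\epsilon)$.*

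*Proof.* The convex set $\{\operatorname{Im}M\succ0,\ \|M\|<2/\eta\}$ lies between the balls of radii $1/\eta$ and $3/\eta$ about $iI/\eta$. After translation and scaling, (S1) holds with $r=1/3$.

On this set, $Z=zI-A+\mathcal S[M]$ satisfies $\operatorname{Im}Z\succeq\eta I$ and $\|Z\|\le4/\eta$. Hence

$$\|\Phi(M)\|\le1/\eta,\qquad\operatorname{Im}\Phi(M)=Z^{-1}(\operatorname{Im}Z)(Z^{-1})^*\succeq(\eta^3/16)I.$$

Every solution of (5.1) has norm at most $1/\eta$ and so lies in this set. Corollary 1 applies. □

### 5.2. Equations with few zeros

Lemma 1 also applies without (S2). For polynomial systems, symbolic algorithms are known whose cost is governed by a global geometric degree [20]. The next result depends only on the number of zeros in the ball, and it allows transcendental maps.

**Theorem 3.** *Let $h$ be holomorphic on the Euclidean ball $\mathbb B$, with $\|h\|\le2$ and with at most $d$ zeros counted with multiplicity. Let $0<\delta\le1/2$, and suppose that $\|h(x)\|\ge\delta$ for $1-\delta\le\|x\|<1$. Given $d$, $\delta$ and a point $a$ with $\|h(a)\|\le\delta/16$, a randomized algorithm finds an $\epsilon$-solution with probability at least $3/4$. Its number of evaluations, precision and other running time are polynomial in $n$, $d$ and $\log(1/(\delta\epsilon))$.*

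*Proof.* Below, $P$ denotes a fixed polynomial in these three quantities, which may increase from line to line. We write $B(x,\rho)$ for a Euclidean ball.

The map $h$ is proper over $B(0,\delta)$. It is therefore a branched covering with at most $d$ sheets, and products of holomorphic functions over its fibres are holomorphic. Each component of the preimage of a smaller ball is mapped onto that ball. For these facts see [21].

On the preimage of $B(0,\delta)$ we have $\|h'\|\le2/\delta$. Define, with multiplicities,

$$D(y)=\prod_{h(x)=y}(\delta/2)^n\det h'(x).$$

Then $|D|\le1$, and $\|h'(x)^{-1}\|\le1/|D(h(x))|$ wherever $D(h(x))\ne0$.

*First, we find a good starting point.* By the change of variables formula,

$$\int_{B(0,\delta/16)}\sum_{h(x)=y}|\det h'(x)|^{-2}\,dy\le\operatorname{vol}\mathbb B.$$

Hence $\log|D|\ge-P$ at some point of $B(0,\delta/16)\subset B(h(a),\delta/8)$.

Put $\eta=\delta^2/64$, so that $\|h\|\le\delta/4$ on $B(a,3\eta)$. We claim that $h(B(a,\eta/n))$ contains $B(h(a),\eta')$ with $\eta'=e^{-P}$.

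For each coordinate $j$, the function $\Pi_j(s,y)=\prod_{h(x)=y}(s-x_j)$ is bounded by $2^d$ when $|s|\le1$. If $\|h(x)-h(a)\|<\eta'$, Cauchy's estimate gives $|\Pi_j(x_j,h(a))|\le2^{d+1}\eta'/\delta$. So $x_j$ lies in one of at most $d$ fixed discs of radius $(2^{d+1}\eta'/\delta)^{1/d}$. For a suitable $\eta'=e^{-P}$, the component of $h^{-1}(B(h(a),\eta'))$ containing $a$ has diameter less than $\eta/n$. This proves the claim.

The supremum of $\log|D|$ over $B(h(a),\rho)$ is convex in $\log\rho$. It is at most $0$ at $\rho=\delta/2$ and at least $-P$ at $\rho=\delta/8$. Hence it is at least $-P$ at $\rho=\eta'$.

Thus the nonpositive subharmonic function $u=\log|D\circ h|$ satisfies $u(x')\ge-P$ at some $x'\in B(a,\eta/n)$. Apply the mean value inequality on $B(x',(1+1/n)\eta)$. This ball contains $B(a,\eta)$ and has at most $e^2$ times its volume, so the mean of $u$ over $B(a,\eta)$ is at least $-P$.

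By Markov's inequality, a uniformly random $x_0\in B(a,\eta)$ has $u(x_0)\ge-P$ with probability at least $7/8$. By Cauchy's estimate for $D\circ h$, sampling to polynomially many bits suffices for probability $3/4$.

*Next, we find a good strip.* Take $g=h-h(x_0)$, so that $G=h-t\,h(x_0)$. The function $\varphi(t)=D(t\,h(x_0))$ is holomorphic for $|t|<4$, with $|\varphi|\le1$ and $|\varphi(1)|\ge e^{-P}$.

By Jensen's formula, it has at most $m$ zeros $t_j$ in $|t-1|<2$, for a known integer $m\le P$. By Cauchy's estimate, $|t_j-1|\ge e^{-P}$. Dividing by the Blaschke product of this disc and using Harnack's inequality, we obtain

$$|\varphi(t)|\ge e^{-P}\prod_j|t-t_j|\qquad(|t-1|\le1). \tag{5.2}$$

Divide $\{|\operatorname{Im}\tau|<1\}$ into $m+1$ strips of half-width $\theta=1/(m+1)$. Their images under $\tau\mapsto1/(1+e^\tau)$ are disjoint, so one image contains no $t_j$. Let $\operatorname{Im}\tau=\omega$ be the middle line of that strip.

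The covering is unbranched over the corresponding values $t(\tau)h(x_0)$. The local solution through $x_0$ therefore extends to a holomorphic curve $\xi$ on $S$, which stays at distance at least $\delta$ from the sphere.

For real $\tau\le\ell$, Koebe's theorem gives $|t(\tau)-t_j|\ge\theta|t||1-t|/4$, and $|t|\ge\epsilon/9$. If $|1-t|<|t_j-1|/2$, we use instead $|t-t_j|\ge|t_j-1|/2$. In either case $|t-t_j|\ge e^{-P}$. By (5.2), condition (3.1) holds with $\kappa=e^P$.

Finally, run Algorithm HC with $q=2$ for each of the $m+1$ strips. Abandon a run if it leaves $\mathbb B$ or if $\|A_k^{-1}\|$ is found to exceed $2\kappa$. By Lemma 1, one run returns an $\epsilon$-solution. Running with accuracy $\epsilon/2$ lets us recognize a successful output from one further approximate evaluation. □

## 6. Conclusions

For holomorphic equations, an inward boundary condition can take the place of monotonicity. It yields a derivative-free algorithm that uses no projections and runs in polynomial time on norm balls. On the Euclidean ball, the deterministic evaluation complexity is $\Theta(n\log(1/\epsilon)/\log n)$ for large $n$ and $\exp(-n^{1/3})\le\epsilon\le1/n$.

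Unlike the method of [1], the algorithm stores an $n\times n$ matrix and needs extended precision. We have not tested it numerically. It remains open whether Theorem 2 holds for randomized algorithms, and whether the dependence on $1/r$ in Theorem 1 can be made logarithmic.

## References

1. X. Ma, S. Wang, A hybrid approach to conjugate gradient algorithms for nonlinear systems of equations with applications in signal restoration, *AIMS Mathematics*, **9** (2024), 36167–36190.
2. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1998, 355–369.
3. K. Hamiss, M. Alshahrani, M. N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570, 2026.
4. M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity*, **5** (1989), 379–416.
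5. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
6. Z. Huang, L. Khachiyan, K. Sikorski, Approximating fixed points of weakly contracting mappings, *J. Complexity*, **15** (1999), 200–213.
7. X. Chen, Y. Li, M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, *Proc. STOC*, 2024.
8. C. J. Earle, R. S. Hamilton, A fixed point theorem for holomorphic mappings, *Proc. Sympos. Pure Math.*, **16** (1970), 61–65.
9. T. L. Hayden, T. J. Suffridge, Fixed points of holomorphic maps in Banach spaces, *Proc. Amer. Math. Soc.*, **60** (1976), 95–105.
10. S. Reich, D. Shoikhet, *Nonlinear Semigroups, Fixed Points, and Geometry of Domains in Banach Spaces*, Imperial College Press, 2005.
11. M. Shub, S. Smale, Complexity of Bézout's theorem I: Geometric aspects, *J. Amer. Math. Soc.*, **6** (1993), 459–501.
12. A. Trias, The holomorphic embedding load flow method, *IEEE Power and Energy Society General Meeting*, 2012.
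13. S. Telen, M. Van Barel, J. Verschelde, A robust numerical path tracking algorithm for polynomial homotopy continuation, *SIAM J. Sci. Comput.*, **42** (2020), A3610–A3637.
14. A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.
15. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity*, **8** (1992), 153–175.
16. E. Berkson, H. Porta, Semigroups of analytic functions and composition operators, *Michigan Math. J.*, **25** (1978), 101–115.
17. J. N. Lyness, C. B. Moler, Numerical differentiation of analytic functions, *SIAM J. Numer. Anal.*, **4** (1967), 202–210.
18. N. G. Lloyd, *Degree Theory*, Cambridge University Press, 1978.
19. J. W. Helton, R. Rashidi Far, R. Speicher, Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints, *Int. Math. Res. Not.*, 2007, rnm086.
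20. M. Giusti, G. Lecerf, B. Salvy, A Gröbner free alternative for polynomial system solving, *J. Complexity*, **17** (2001), 154–211.
21. E. M. Chirka, *Complex Analytic Sets*, Kluwer, 1989.
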